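\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cD{\mathcal{D}}
\def\cQ{\mathcal{Q}}
\def\cM{\mathcal{M}}
\def\cG{\mathcal{G}}
\def\1{\mathbf{1}}
\let\la=\lambda
\let\eps=\varepsilon

\begin{document}

\title{\textbf{Simultaneously optimal strong coupling of martingale measures}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
From a single white noise we construct a continuous orthogonal martingale
measure on $\RR^d$ for every predictable covariance measure. Tested against
H\"older functions of any order $\alpha<1$, any two of them are as close, up
to a constant factor, as the best coupling designed for that particular pair.
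For Lipschitz test functions the factor becomes the square root of a
logarithm. We prove that in dimension $d\geq2$ this loss is unavoidable, up
to an iterated logarithm. No density or regularity is assumed of the
covariance measures, and couplings by transport maps cannot achieve these
bounds. As an application we obtain, in every dimension, strong existence and
pathwise uniqueness for conditional McKean--Vlasov equations driven by
martingale measures whose covariance is the conditional law of the solution.
\end{abstract}

\section{Introduction}

This paper deals with the coupling of orthogonal martingale measures on
$\RR^d$ (see Walsh \cite{W}) having prescribed covariance measures. Fontbona,
Gu\'erin and M\'el\'eard \cite{FGM2} obtained such a coupling by sending one
martingale measure through a predictable optimal transport map, and bounded
its error by the quadratic Wasserstein distance $W_2$. Their construction
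raises two questions. Is it the best possible coupling? And can all
covariance measures be coupled at the same time? The latter is what one needs
in order to solve, on a given noise, an equation in which the covariance
measure depends on the unknown. For couplings induced by transport maps, both
answers are negative when $d\ge2$ (Remark \ref{rem:final}). We show that, for
continuous martingale measures, one explicit construction couples all
covariance measures at once and is essentially optimal for every pair.

\medskip

Let $\cM$ be the space of finite positive Borel measures on $\RR^d$. For
$0<\alpha\leq1$ and $\phi:\RR^d\to\RR$, we write
$$\|\phi\|_\alpha=\sup_x|\phi(x)|
+\sup_{x\neq y}\frac{|\phi(x)-\phi(y)|}{|x-y|^\alpha}.$$
A {\it representation} of $\mu\in\cM$ is a linear isometry $I$ from
$L^2(\mu)$ into a real Hilbert space $H$. If $W$ is a cylindrical Brownian
motion on $H$, then $\phi\mapsto W_t(I\phi)$ is a martingale measure with
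covariance measure $\mu(da)dt$. Representations $I,I'$ of $\mu,\nu$ in the
same space $H$ thus define a coupling. Its error, and the least possible
error, are
$$e_\alpha(I,I')=\sup_{\|\phi\|_\alpha\leq1}\|I\phi-I'\phi\|,
\qquad \cD_\alpha(\mu,\nu)=\inf_{H,I,I'}e_\alpha(I,I').$$
No coupling of martingale measures in a common filtration does better than
$\cD_\alpha$, see Theorem \ref{theo:coupling}. Two basic examples are the
following.
\begin{itemize}
\item[i)] A transference plan $\pi$ between two probability measures gives
representations $\phi\mapsto\phi(x)$ and $\phi\mapsto\phi(y)$ in $L^2(\pi)$.
Hence $\cD_\alpha^2\leq\int|x-y|^{2\alpha}d\pi$, and $\cD_1\leq W_2$. This is
the coupling of \cite{FGM2}.
\item[ii)] Multiplication by the square roots of the densities with respect
to $\mu+\nu$ gives $\cD_\alpha^2\leq\int(\sqrt{d\mu}-\sqrt{d\nu})^2$.
\end{itemize}
In i), the representation of $\mu$ depends on $\nu$, while ii) ignores the
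geometry of $\RR^d$. The following theorem says that the representation of
$\mu$ can be chosen once and for all.

\begin{theo}\label{theo:main}
There is a family of representations $J_\mu:L^2(\mu)\to\ell^2$, $\mu\in\cM$,
given by the explicit formula \eqref{eq:J}, such that for all
$\mu,\nu\in\cM$:
\begin{itemize}
\item[a)] for every $0<\alpha<1$,
$$\cD_\alpha(\mu,\nu)\leq e_\alpha(J_\mu,J_\nu)\leq
C_{d,\alpha}\,\cD_\alpha(\mu,\nu);$$
\item[b)] with $m=(\mu+\nu)(\RR^d)$,
$$e_1(J_\mu,J_\nu)^2\leq C_d\,\cD_1(\mu,\nu)^2
\log\Big(2+\frac{m}{\cD_1(\mu,\nu)^2}\Big).$$
\end{itemize}
\end{theo}

The right hand side in b) is read as $0$ when $\cD_1=0$. The proof also
computes $\cD_\alpha$ up to constants for $\alpha<1$, see \eqref{eq:formula}.
Our second result shows that, for $d\geq2$, the range $\alpha<1$ in a) and
the power of the logarithm in b) are both optimal.

\begin{theo}\label{theo:lower}
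Let $d\geq2$. There are $c,r_0>0$ such that, for every family $(K_\mu)$ of
representations of the probability measures on $\RR^d$ in a common Hilbert
space, and every $0<r<r_0$,
$$\sup\big\{e_1(K_\mu,K_\nu)^2:\ \cD_1(\mu,\nu)\leq r\big\}\geq
c\,r^2\,\frac{\log(1/r)}{\log\log(1/r)}.$$
\end{theo}

El Karoui and M\'el\'eard \cite{EKM} represented continuous martingale
measures as images of white noises, without estimates in terms of the
covariance. On the line, quantile functions give a simultaneous coupling
controlled by $W_2$. Erny, L\"ocherbach and Loukianova \cite{ELL} rely on it
to solve one dimensional equations of the kind treated in Section
\ref{sec:appl}. For $d\geq2$, Li and Anantharam \cite{LA} proved that random
variables with all possible laws can be coupled within a constant factor of
the optimal transport cost $|x-y|^p$ if and only if $p<1$, which in i) means
$\alpha<1/2$.

Among linear couplings, the square root of the covariance operator (used by
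Fournier \cite{F} for Landau equations) is optimal within a factor $\sqrt2$
when the error is summed over a list of test functions fixed in advance. This
is the Araki--Yamagami inequality \cite{AY}. It does not apply to
$e_\alpha$, where the test function is chosen after the measures, and its
operator norm analogue is false \cite{K}. Our $J_\mu$ is a smoothed version
of the Haar expansion adapted to $\mu$ (see \cite{GS}). Han \cite{H} recently
used a weighted Haar factorization to couple noises on the circle whose
covariance densities are bounded above and below. We know of no earlier
comparison of a simultaneous coupling with the optimum $\cD_\alpha$.

Theorem \ref{theo:main} is proved in Section \ref{sec:main}. We attach to
$(\mu,\nu)$ a Markov chain of overlapping dyadic cubes, and bound the error
of our coupling by an additive functional of this chain. Grothendieck's
theorem and a Carleson type estimate then bound the same functional by the
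error of any other coupling. Theorem \ref{theo:lower} is proved in Section
\ref{sec:lower}, and Section \ref{sec:appl} returns to martingale measures.

\section{Proof of Theorem \ref{theo:main}}\label{sec:main}

In this section, $C$ denotes constants depending only on $d$ and $\alpha$.

We begin with the construction. Let
$\chi=\1_{[0,1]}*\1_{[0,1]}*\1_{[0,1]}$ be the quadratic $B$-spline. It is
supported in $[0,3]$, its integer translates add up to $1$, its square root
is $1$-Lipschitz, and
$$\chi(t)=\tfrac14\chi(2t)+\tfrac34\chi(2t-1)+\tfrac34\chi(2t-2)
+\tfrac14\chi(2t-3).$$
For $k\geq0$, let $\cQ_k$ be the set of cubes $Q=2^{-k}(n+[0,3]^d)$,
$n\in\ZZ^d$. We denote by $x_Q$ the center of $Q$ and put
$$\ell_Q=2^{-k},\qquad \chi_Q(x)=\prod_{i=1}^d\chi(2^kx_i-n_i),\qquad
\psi_Q=\sqrt{\chi_Q}.$$
Iterating the above identity, we obtain coefficients $c_{QR}\geq0$, for
$Q\in\cQ_k$, $R\in\cQ_j$ and $j\geq k$, such that
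\begin{equation}\label{eq:refine}
\chi_Q=\sum_{R\in\cQ_j}c_{QR}\chi_R,\qquad \sum_{Q\in\cQ_k}c_{QR}=1.
\end{equation}
If $c_{QR}>0$, then $R\subset Q$. Moreover $c_{QR}$ is a product of $d$ one
dimensional coefficients, each of which is either $0$ or at least
$4^{-(j-k)}$.

For $\mu\in\cM$, write $\mu_Q=\int\chi_Qd\mu$ and
$\phi^\mu_Q=\mu_Q^{-1}\int\phi\chi_Qd\mu$. We define
\begin{equation}\label{eq:J}
J_\mu\phi=\Big(\big(\sqrt{\mu_Q}\,\phi^\mu_Q\big)_{Q\in\cQ_0},\
\big(\sqrt{c_{QR}\,\mu_R}\,(\phi^\mu_R-\phi^\mu_Q)\big)_{k\geq0,\,
Q\in\cQ_k,\,R\in\cQ_{k+1}}\Big).
\end{equation}
The index set is countable and does not depend on $\mu$. When $\mu_Q=0$ we
set $\phi_Q^\mu=\phi(x_Q)$, a convention that has no effect on \eqref{eq:J}.

\begin{lem}
$J_\mu$ is a representation of $\mu$.
\end{lem}

\begin{proof}
By \eqref{eq:refine}, for $Q\in\cQ_k$,
$$\sum_{R\in\cQ_{k+1}}c_{QR}\mu_R(\phi^\mu_R-\phi^\mu_Q)^2
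=\sum_{R\in\cQ_{k+1}}c_{QR}\mu_R(\phi^\mu_R)^2-\mu_Q(\phi^\mu_Q)^2 .$$
Summing over $Q$ and $k$, we see that $\|J_\mu\phi\|^2$ is the limit as
$k\to\infty$ of
$$\sum_{Q\in\cQ_k}\mu_Q(\phi_Q^\mu)^2=\int\phi^2d\mu
-\sum_{Q\in\cQ_k}\int(\phi-\phi_Q^\mu)^2\chi_Q\,d\mu .$$
So $J_\mu$ is a contraction, and it preserves the norm of bounded uniformly
continuous functions. These are dense in $L^2(\mu)$.
\end{proof}

Fix now $\mu,\nu$ and let $\la=\mu+\nu$. Theorem \ref{theo:main} is invariant
under multiplication of both measures by a positive constant, so we assume
that $\la$ is a probability measure. By \eqref{eq:refine}, there is a Markov
chain $(Q_k)_{k\geq0}$, with $Q_k\in\cQ_k$, such that for $j\geq k$
$$\PP(Q_k=Q)=\la_Q,\qquad
\PP(Q_j=R\mid Q_k=Q)=\frac{c_{QR}\la_R}{\la_Q}.$$
We write $\EE_k$ for conditional expectation given $Q_0,\dots,Q_k$, and
$\EE_Q$ for expectation given $Q_k=Q$. A function $u_Q$ of the cube,
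evaluated at $Q_k$, is denoted by $u_k$. Again by \eqref{eq:refine},
$(f^\la_k)_k$ is a martingale for every bounded Borel function $f$. This
applies in particular to $h_Q=(\mu_Q-\nu_Q)/\la_Q\in[-1,1]$. We introduce the
bounded random variables
$$a_k=2^{-k\alpha}|h_k|,\qquad A=\sum_{k\geq0}a_k .$$

\begin{theo}\label{theo:upper}
For $0<\alpha\leq1$, one has $e_\alpha(J_\mu,J_\nu)^2\leq C\,\EE(A^2)$.
\end{theo}

\begin{proof}
Let $\|\phi\|_\alpha\leq1$. For $\la_Q>0$, put
$$g_Q=\phi_Q^\la,\qquad z_Q=\phi_Q^\mu-\phi_Q^\nu,\qquad
y_Q=\frac1{\la_Q}\int(\phi-g_Q)\chi_Q\,d(\mu-\nu).$$
Since $\la_Qg_Q=\mu_Q\phi^\mu_Q+\nu_Q\phi_Q^\nu$, we have
$2y_Q=(1-h_Q^2)z_Q$. The oscillation of $\phi$ on $Q$ is at most
$C\ell_Q^\alpha$, whence
$$|y_k|\leq C2^{-k\alpha},\qquad |z_k-2y_k|\leq Ca_k .$$
Note also that $|\sqrt{\mu_R}-\sqrt{\nu_R}|\leq\sqrt{\la_R}\,|h_R|$. The
coordinate $(Q,R)$ of $J_\mu\phi-J_\nu\phi$ is therefore bounded by
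$\sqrt{c_{QR}\la_R}\,(|z_R-z_Q|+C\ell_R^\alpha|h_R|)$, and the coordinate
$Q\in\cQ_0$ by $\sqrt{\la_Q}\,(|z_Q|+|h_Q|)$. Consequently,
\begin{equation}\label{eq:basic}
\|J_\mu\phi-J_\nu\phi\|^2\leq
C\,\EE\Big(y_0^2+\sum_k(y_{k+1}-y_k)^2+\sum_ka_k^2\Big).
\end{equation}
The processes $h_k$ and $y_k+g_kh_k$ are martingales, so that
$$V_k:=\EE_k(y_k-y_{k+1})=\EE_k\big((g_{k+1}-g_k)h_{k+1}\big),
\qquad |V_k|\leq C\,\EE_ka_{k+1}.$$
The bounded martingale $y_k+\sum_{i<k}V_i$ converges to $\sum_iV_i$. Hence
$$\EE\Big(y_0^2+\sum_k(y_{k+1}-y_k)^2\Big)
=\EE\Big(\sum_kV_k\Big)^2+\EE\sum_kV_k^2
\leq C\,\EE\Big(\sum_k\EE_ka_{k+1}\Big)^2.$$
The last expectation is at most $4\EE(A^2)$. Indeed, for $U\geq0$ with
$\EE(U^2)\leq1$, Doob's inequality gives
$$\EE\Big(U\sum_k\EE_ka_{k+1}\Big)\leq\EE\big(A\sup_k\EE_kU\big)
\leq2\,\EE(A^2)^{1/2}.$$
As $\sum_ka_k^2\leq A^2$, the result follows from \eqref{eq:basic}.
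\end{proof}

We turn to the converse bound. Let $I,I'$ be arbitrary representations of
$\mu,\nu$ in a common space, let $\delta>e_\alpha(I,I')$, and write
$\Delta f=If-I'f$. For bounded Borel $f,f'$, the integral of $ff'$ against
$\mu-\nu$ equals
$\langle\Delta f,If'\rangle+\langle I'f,\Delta f'\rangle$. Thus
\begin{equation}\label{eq:bilinear}
\Big|\int ff'\,d(\mu-\nu)\Big|\leq\|\Delta f\|\,\|f'\|_{L^2(\la)}
+\|f\|_{L^2(\la)}\,\|\Delta f'\| .
\end{equation}

We shall use the ``little'' Grothendieck theorem (see \cite{P}, Section 5) in
the following form. {\it Let $(\xi_S)$ be a countable family in a real
Hilbert space, with $\|\sum t_S\xi_S\|\leq K\sup|t_S|$ for all finitely
supported $t$. Then there are $\hat p_S\geq0$ with
$\sum\hat p_S\leq\frac\pi2K^2$ and
$\|\sum t_S\xi_S\|^2\leq\sum\hat p_St_S^2$ for all such $t$.} (The countable
case follows from the finite one by diagonal extraction.)

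Call {\it bump on $R$} an $\ell_R^{-1}$-Lipschitz function vanishing outside
the cube $R$.

\begin{lem}\label{lem:dom}
Let $0<\alpha<1$. There are numbers $p_R>0$, $R\in\bigcup_j\cQ_j$, with
$\sum_Rp_R\leq C\delta^2$, such that for every finitely supported $(t_R)$ and
every choice of bumps $f_R$ on $R$,
$$\Big\|\Delta\sum_Rt_R\,\ell_R^\alpha f_R\Big\|^2\leq\sum_Rp_Rt_R^2 .$$
\end{lem}

\begin{proof}
Since $\sum_k2^{-k\alpha}\min(1,2^ks)\leq Cs^\alpha$ for all $s>0$, we have
$\|\sum t_S\ell_S^\alpha\chi_S\|_\alpha\leq C\sup|t_S|$. Grothendieck's
theorem, applied to $\xi_S=\ell_S^\alpha\Delta\chi_S$, provides weights
$\hat p_S$ with $\sum\hat p_S\leq C\delta^2$.

Let $R\in\cQ_j$. Set $u_{RS}=f_R(x_S)$ for $S\in\cQ_j$, and
$$u_{RS}=f_R(x_S)-\sum_{Q\in\cQ_{i-1}}c_{QS}f_R(x_Q)
\qquad\mbox{for }S\in\cQ_i,\ i>j.$$
By \eqref{eq:refine}, the sum of $u_{RS}\chi_S$ over the levels $j,\dots,i$
equals $\sum_{S\in\cQ_i}f_R(x_S)\chi_S$, which converges uniformly to $f_R$.
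Write $S\prec R$ if $\ell_S\leq\ell_R$ and
$|x_S-x_R|\leq6\sqrt d\,\ell_R$. Then $|u_{RS}|\leq C\ell_S/\ell_R$, and
$u_{RS}=0$ unless $S\prec R$. For a given $S$, each level contains a bounded
number of cubes $R\succ S$, so that
\begin{equation}\label{eq:geom}
\sum_{R\succ S}(\ell_S/\ell_R)^{1-\alpha}\leq C .
\end{equation}
We thus have $\sum_Rt_R\ell_R^\alpha f_R=\sum_Sv_S\ell_S^\alpha\chi_S$, with
finitely many terms at each level and uniform convergence, where by the
Cauchy--Schwarz inequality
$$v_S^2\leq C\Big(\sum_{R\succ S}|t_R|(\ell_S/\ell_R)^{1-\alpha}\Big)^2
\leq C\sum_{R\succ S}t_R^2\,(\ell_S/\ell_R)^{1-\alpha}.$$
As $\Delta$ is continuous for uniform convergence, the required inequality
holds with $p_R=C\sum_{S\prec R}\hat p_S(\ell_S/\ell_R)^{1-\alpha}$. These
weights do not depend on the bumps, and their sum is at most $C\delta^2$ by
\eqref{eq:geom}. We make them positive by adding a positive family with sum
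$\delta^2$.
\end{proof}

\begin{theo}\label{theo:converse}
For $0<\alpha<1$, one has $\EE(A^2)\leq C\,\cD_\alpha(\mu,\nu)^2$.
\end{theo}

\begin{proof}
It is enough to show that $\EE(A^2)\leq C\delta^2$. For $c_{QR}>0$, let
$f_{QR}=c_{QR}\chi_R/\psi_Q$, with value $0$ where $\psi_Q=0$. We claim that
\begin{equation}\label{eq:bump}
f_{QR}\big/\big(3\sqrt{d\,c_{QR}}\big)\ \mbox{ is a bump on }R.
\end{equation}
Suppose first that $d=1$. Since $c_{QR}\chi_R\leq\chi_Q$, we have
$f_{QR}\leq\psi_Q$, so $f_{QR}$ is continuous, and also
$f_{QR}\leq\sqrt{c_{QR}}$. Almost everywhere in $Q$,
$$|f_{QR}'|\leq\frac{2c_{QR}\psi_R|\psi_R'|}{\psi_Q}
+\frac{c_{QR}\chi_R|\psi_Q'|}{\chi_Q}
\leq\frac{2\sqrt{c_{QR}}}{\ell_R}+\frac1{\ell_Q}
\leq\frac{3\sqrt{c_{QR}}}{\ell_R},$$
because $\sqrt{c_{QR}}\geq\ell_R/\ell_Q$. In general $f_{QR}$ is a tensor
product of $d$ such functions, and \eqref{eq:bump} follows.

Put $r_R=p_R/\la_R$ when $\la_R>0$. Fix $Q\in\cQ_k$ with $\la_Q>0$, an
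integer $n\geq k$, and real numbers $t_R$, equal to $0$ when $\la_R=0$.
Consider
$$F=\sum_{j=k}^n2^{-j\alpha}F_j,\qquad
F_j=\sum_{R\in\cQ_j,\ c_{QR}>0}t_Rf_{QR}.$$
Below, sums over $j$ run from $k$ to $n$. First,
$$\int F\psi_Q\,d(\mu-\nu)=\la_Q\,\EE_Q\sum_j2^{-j\alpha}h_jt_j .$$
Next, Lemma \ref{lem:dom}, \eqref{eq:bump} and the identity $f_{QQ}=\psi_Q$
give
$$\|\Delta F\|^2\leq C\sum_j\sum_{R\in\cQ_j}p_Rc_{QR}t_R^2
=C\la_Q\,\EE_Q\sum_jr_jt_j^2,\qquad
\|\Delta\psi_Q\|^2\leq C\,2^{2k\alpha}\la_Qr_Q .$$
Finally, $F_j^2\leq\sum_{R\in\cQ_j}t_R^2c_{QR}\chi_R$ by \eqref{eq:refine}
and the Cauchy--Schwarz inequality, whence
$$\|F\|^2_{L^2(\la)}\leq C\,2^{-2k\alpha}\la_Q\,
\EE_Q\sum_j2^{-(j-k)\alpha}t_j^2 .$$
Inserting these bounds in \eqref{eq:bilinear}, with $f=F$ and $f'=\psi_Q$, we
obtain
$$\Big(\EE_Q\sum_j2^{-j\alpha}h_jt_j\Big)^2\leq
C\,\EE_Q\sum_j\big(r_j+2^{-(j-k)\alpha}r_Q\big)t_j^2 .$$
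The choice $t_R=2^{-j\alpha}h_R/(r_R+2^{-(j-k)\alpha}r_Q)$ for $R\in\cQ_j$
makes the two expectations equal. Their common value is thus at most $C$.
Letting $n\to\infty$,
\begin{equation}\label{eq:precarleson}
\EE_Q\sum_{j\geq k}\frac{a_j^2}{r_j+2^{-(j-k)\alpha}r_Q}\leq C .
\end{equation}

Define the adapted processes $\rho_j=\sum_{i\leq j}2^{-(j-i)\alpha}r_i$ and
$\gamma_j=a_j^2/\rho_j$. The denominator in \eqref{eq:precarleson} is at most
$2\rho_j$, and $\EE\,r_i\leq\sum_{R\in\cQ_i}p_R$. Using the Markov property,
we deduce that
$$\EE_k\sum_{j\geq k}\gamma_j\leq C\quad\mbox{for all }k,\qquad
\EE\sum_{j\geq0}\rho_j\leq C\delta^2 .$$
We conclude with the classical argument for the Carleson embedding theorem.
Let $U_k=\EE_kA$, $Z_k=\max_{i\leq k}U_i^2$ and $Z_{-1}=0$. Then
$$\EE\sum_{j\geq0}\gamma_jU_j^2\leq
\EE\sum_{k\geq0}(Z_k-Z_{k-1})\sum_{j\geq k}\gamma_j
\leq C\,\EE\sup_kZ_k\leq C\,\EE(A^2).$$
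Therefore
$$\EE(A^2)=\EE\sum_{j\geq0}a_jU_j\leq
\Big(\EE\sum_{j\geq0}\rho_j\Big)^{1/2}
\Big(\EE\sum_{j\geq0}\gamma_jU_j^2\Big)^{1/2}
\leq C\delta\,\EE(A^2)^{1/2},$$
which gives the result since $A$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
For $\alpha<1$, the two previous theorems yield
\begin{equation}\label{eq:formula}
\cD_\alpha(\mu,\nu)^2\leq e_\alpha(J_\mu,J_\nu)^2\leq
C\,\EE\Big(\sum_{k\geq0}2^{-k\alpha}|h_k|\Big)^2\leq
C\,\cD_\alpha(\mu,\nu)^2 ,
\end{equation}
which proves a).

Let now $\alpha=1$, $\delta>e_1(I,I')$ and $\|\phi\|_1\leq1$. We keep the
notation of the proof of Theorem \ref{theo:upper} and set
$f_Q=(\phi-g_Q)\psi_Q$. Applying \eqref{eq:bilinear} to the pairs
$(f_Q,\psi_Q)$ and $(\psi_Q,\psi_Q)$, we get
$$\la_Q\big(y_Q^2+\ell_Q^2h_Q^2\big)\leq
C\big(\|\Delta f_Q\|^2+\|\Delta(\ell_Q\psi_Q)\|^2\big).$$
The functions $f_Q$ are $C$-Lipschitz and vanish outside $Q$, and the cubes
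of $\cQ_k$ have bounded overlap. Any finite sum $\sum\pm f_Q$ over cubes of
$\cQ_k$ hence has norm $\|\cdot\|_1$ at most $C$. Averaging over the signs
gives $\sum_{Q\in\cQ_k}\|\Delta f_Q\|^2\leq C\delta^2$, and the same holds
for $\ell_Q\psi_Q$. Together with $|y_k|+a_k\leq C2^{-k}$, this shows that
$\EE(y_k^2+a_k^2)\leq C\min(\delta^2,4^{-k})$. By \eqref{eq:basic},
$$\|J_\mu\phi-J_\nu\phi\|^2\leq C\sum_{k\geq0}\min(\delta^2,4^{-k})
\leq C\delta^2\log(2+\delta^{-2}).$$
Letting $\delta$ decrease to $\cD_1(\mu,\nu)$ proves b).
\end{proof}

\section{Proof of Theorem \ref{theo:lower}}\label{sec:lower}

We superpose, at $n$ different scales, crosses made of a light central atom
and four heavy arms. When the central mass varies, a coupling can compare the
center either with the horizontal or with the vertical arms. For some
perturbations the first choice has a cost that does not grow with $n$, and
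for others the second one does. A simultaneous coupling will be unable to
serve both.

Our measures are carried by a coordinate plane, so we may assume $d=2$. In
this section $c,C$ are absolute constants. Let $n$ be a large integer, and
$$B=16n,\qquad l_k=B^{-k},\qquad 0<\eps\leq B^{-6n},\qquad
\eps_k=\eps\,2^{k/2}l_k^{-2}\quad(1\leq k\leq n).$$
Note that $\eps_k\leq1/B$. Let $\eta_k(t)\in\{0,1\}$ be the parity of
$\lfloor t/l_k\rfloor$. The variables $\eta_1,\dots,\eta_n$ are independent
and uniform under Lebesgue measure on $[0,1)$.

\medskip

{\it Step 1: the measures.} For $1\leq k\leq n$, let $\tau_k$ be the
normalized length measure on
$$\{x\in[0,1)^2:\ x_1-x_2\in2l_k+4l_k\ZZ\}.$$
On this set $\eta_k(x_1)=\eta_k(x_2)$. Let $\cG_k$ be the partition of
$[0,1)^2$ into squares of side $l_{k-1}$, and $\cG=\bigcup_{k=1}^n\cG_k$.
For $P\in\cG_k$, let $\tau_P$ be the restriction of $\tau_k$ to
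$P\cap\{\eta_k(x_2)=0\}$. Its mass is $l_{k-1}^2/2$. With
$(\mathbf e_1,\mathbf e_2)$ the canonical basis, the cross of generation $k$
with center $x$ and parameter $w$ is the probability measure
$$\kappa_{k,x,w}=w^2\delta_x+\frac{1-w^2}4\sum_{i=1}^2
\big(\delta_{x+2l_k\mathbf e_i}+\delta_{x-2l_k\mathbf e_i}\big).$$
To each $s\in\{-1,1\}^{\cG}$ we associate the probability measure
$$\mu_s=m_0\delta_0+\sum_{k=1}^nl_k^2\sum_{P\in\cG_k}
\int\kappa_{k,x,w_P}\,\tau_P(dx),\qquad w_P=\frac1B+s_P\eps_k,$$
where $m_0=1-\frac12\sum_{k=1}^nl_k^2$. The two coordinates play symmetric
roles in this construction.

For $\omega\in\{0,1\}^n$, let $F_k=\{t\in[0,1):\eta_j(t)=\omega_j\mbox{ for }
1\leq j\leq k\}$, a set of measure $2^{-k}$. Let $S_\omega$ be the set of
squares $P\in\cG_k$, $1\leq k\leq n$, such that $\omega_k=0$ and
$P\subset[0,1)\times F_{k-1}$. If $\omega$ is uniformly distributed, each
$P\in\cG_k$ belongs to $S_\omega$ with probability $2^{-k}$.

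\medskip

{\it Step 2: pairwise couplings.} We show that, for an absolute constant
$C_0$,
\begin{equation}\label{eq:pair}
\cD_1(\mu_s,\mu_{s'})\leq C_0\eps\quad\mbox{whenever $s$ and $s'$ agree
outside some }S_\omega .
\end{equation}
Given $\phi$, $k$ and $x$, let $m_i$ and $d_i$ be the half sum and half
difference of the two values $\phi(x\pm2l_k\mathbf e_i)$. Put
$$m=\frac{m_1+m_2}2,\quad Y=\frac{m_1-m_2}2,\quad Z=\phi(x)-m,\quad
D_k\phi(x)=\phi(x)-m_1=Z-Y .$$
We have the two identities
\begin{gather*}
\int\phi^2d\kappa_{k,x,w}=(m+w^2Z)^2
+(1-w^2)\Big(\frac{d_1^2+d_2^2}2+Y^2+w^2Z^2\Big),\\
(1+w^2)(Y^2+w^2Z^2)=(Y+w^2Z)^2+w^2(Z-Y)^2 .
\end{gather*}
Hence, with $c_w=\sqrt{(1-w^2)/(1+w^2)}$, the vector
$$T_w\phi=\Big(m+w^2Z,\ \sqrt{\tfrac{1-w^2}2}\,d_1,\
\sqrt{\tfrac{1-w^2}2}\,d_2,\ c_w(Y+w^2Z),\ c_w\,w\,D_k\phi(x)\Big)$$
defines a representation of $\kappa_{k,x,w}$ in $\RR^5$. Collecting $\phi(0)$
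and the functions $x\mapsto T_{w_P}\phi$, we obtain a representation $I_s$ of
$\mu_s$ in the space
$L^2(m_0\delta_0)\oplus\bigoplus_{k}\bigoplus_{P\in\cG_k}
L^2(l_k^2\tau_P;\RR^5)$, which does not depend on $s$.

Let $\|\phi\|_1\leq1$. Then $|d_i|,|Y|,|Z|\leq Cl_k$, and for
$0\leq w\leq2/B$,
$$|\partial_wT_w\phi|\leq C\big(|D_k\phi(x)|+l_k/B\big).$$
For $P\in S_\omega\cap\cG_k$, the measure $\tau_P$ is carried by
$\{x_2\in F_k\}$. Therefore
\begin{equation}\label{eq:cost}
\|I_s\phi-I_{s'}\phi\|^2\leq C\eps^2\sum_{k=1}^n
\Big(2^k\int_{F_k}\beta_k(t)\,dt+B^{-2}\Big),
\end{equation}
where
$$\beta_k(t)=\sup_{u_0\in\RR}\ 4l_k\sum_{u\in(u_0+4l_k\ZZ)\cap[0,1)}
l_k^{-2}\,D_k\phi(u,t)^2 .$$

We need an elementary case of Dorronsoro's theorem \cite{D}, namely that
$\sum_{k=1}^n\beta_k(t)\leq C$ for every $t$. To check it, let $g$ be the
derivative of $\phi(\cdot,t)$, and let $g_j$ be obtained by averaging $g$
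over the intervals of the grid $l_j\ZZ$. Then $|g|\leq1$ and
$$2D_k\phi(u,t)=\int_{u-2l_k}^ug-\int_u^{u+2l_k}g .$$
Replacing $g$ by $g_{k+1}$ changes this by at most $Cl_{k+1}$. Subtracting
$g_{k-1}$ has no effect, unless $[u-2l_k,u+2l_k]$ meets $l_{k-1}\ZZ$. This
happens for a proportion at most $C/B$ of the points $u$, and for those we
use $|D_k\phi|\leq2l_k$. By the Cauchy--Schwarz inequality,
$$\beta_k(t)\leq C\int_{-1}^2(g_{k+1}-g_{k-1})^2+\frac CB .$$
The differences $g_{j+1}-g_j$ are orthogonal on $[-1,2]$, and $n\leq B$, so
the sum over $k$ is bounded.

Next, $\beta_k$ is $(C/l_k)$-Lipschitz, and the uniform laws on $F_k$ and on
$F_n$ give the same mass to each interval of the grid $2l_{k+1}\ZZ$. Thus
$$2^k\int_{F_k}\beta_k\leq2^n\int_{F_n}\beta_k+\frac CB .$$
Summing over $k$, we see that \eqref{eq:cost} is at most $C\eps^2$. This
proves \eqref{eq:pair}.

\medskip

{\it Step 3: an upper bound on Walsh coefficients.} Let $(K_\mu)$ be as in
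the theorem. Write $K_s=K_{\mu_s}$ and
$$\Theta=\sup\{e_1(K_\mu,K_\nu):\ \cD_1(\mu,\nu)\leq C_0\eps\}.$$
Taking $s$ uniformly distributed, define the linear maps
$\xi_P\phi=\EE(s_PK_s\phi)$. Fix $\omega$, and let $\bar s$ be $s$ with the
signs in $S_\omega$ reversed. For $P\in S_\omega$ we have
$2\xi_P\phi=\EE\big(s_P(K_s\phi-K_{\bar s}\phi)\big)$. By Bessel's inequality
and \eqref{eq:pair},
\begin{equation}\label{eq:bessel}
\sum_{P\in S_\omega}\|\xi_P\phi\|^2\leq\Theta^2\|\phi\|_1^2 .
\end{equation}

Let $\varphi$ be the continuous $4$-periodic function equal to $1$ on
$[0,1]$, to $-1$ on $[2,3]$, and affine in between. Set
$\varphi_k(t)=l_k\varphi(t/l_k)$. For $P\in\cG_k$, choose a
$(C/l_{k-1})$-Lipschitz function $0\leq\theta_P\leq1$ that vanishes outside
$P$ and equals $1$ on the concentric square of half the side. Put
$$f_P^i(x)=\theta_P(x)\varphi_k(x_i),\qquad i=1,2 .$$
For any choice of signs, $\phi=\sum_{P\in S_\omega}\pm f_P^2$ satisfies
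$\|\phi\|_1\leq C$. Indeed $|\phi|\leq1$, and the terms of $\nabla\phi$
involving $\nabla\theta_P$ add up to at most $Cn/B$. Moreover, for
$P\in S_\omega\cap\cG_k$, the term $\theta_P\varphi_k'(x_2)$ vanishes a.e.
outside $\{x_2\in F_{k-1}\setminus F_k\}$, and these sets are disjoint.

Averaging \eqref{eq:bessel} over the signs and keeping the diagonal terms, we
get $\sum_{P\in S_\omega}\|\xi_Pf_P^2\|^2\leq C\Theta^2$. We then average
over $\omega$. Exchanging the two coordinates in Steps 2 and 3 gives the same
averaged bound for $f_P^1$. Hence, with $f_P=f_P^1-f_P^2$,
\begin{equation}\label{eq:walshup}
\sum_{k=1}^n2^{-k}\sum_{P\in\cG_k}\|\xi_Pf_P\|^2\leq C\Theta^2 .
\end{equation}

\medskip

{\it Step 4: a lower bound on the same coefficients.} Our aim is to prove
that $\Theta^2\geq cn\eps^2$, so we may assume $\Theta^2\leq n\eps^2$.

Let $P\in\cG_k$. We have $\|f_P\|_1\leq C$ and $|f_P|\leq2l_k$. On the
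support of $\tau_P$ one has $|f_P|=2l_k\theta_P$, so that
$$v_P:=\int f_P^2\,d\tau_P\geq c\,l_k^2l_{k-1}^2 .$$
The function $f_P$ vanishes on $\{x_1-x_2\in4l_k\ZZ\}$. This set contains the
origin, the crosses of generations $j<k$ and the arms of generation $k$.
Consequently
$$\|K_sf_P\|^2=\int f_P^2\,d\mu_s=l_k^2w_P^2v_P+R_P(s),$$
where $R_P(s)$ is the contribution of the generations $j>k$. It does not
depend on $s_P$, and
$0\leq R_P(s)\leq C\sum_{j>k}l_j^2\,l_k^2l_{k-1}^2\leq Cl_k^2v_P/B^2$. It
follows that
\begin{equation}\label{eq:norms}
\|K_sf_P\|\leq\frac{Cl_k\sqrt{v_P}}B,\qquad
\EE\big(s_P\|K_sf_P\|^2\big)=\frac{2\eps\,2^{k/2}v_P}B\geq c\,\eps B^{-4n}.
\end{equation}
Fix a configuration $s^0$. Expanding the square,
$$\EE\big(s_P\|K_sf_P\|^2\big)=2\langle\xi_Pf_P,K_{s^0}f_P\rangle
+\EE\big(s_P\|K_sf_P-K_{s^0}f_P\|^2\big).$$
The $2^n$ sets $S_\omega$ cover $\cG$, so $e_1(K_s,K_{s^0})\leq2^n\Theta$ by
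\eqref{eq:pair}. The last term is thus at most
$C4^nn\eps^2\leq C4^nnB^{-6n}\eps$. For large $n$, this is less than half of
the left hand side. From \eqref{eq:norms} we then deduce that
$$\|\xi_Pf_P\|\geq c\,\eps\,2^{k/2}\sqrt{v_P}/l_k
\geq c\,\eps\,2^{k/2}l_{k-1}.$$
Since $\cG_k$ has $l_{k-1}^{-2}$ elements, \eqref{eq:walshup} gives
$\Theta^2\geq cn\eps^2$.

To finish, given a small $r$, take $\eps=r/C_0$ and let $n$ be the largest
integer with $(16n)^{6n}\leq1/\eps$. Then
$n\geq c\log(1/r)/\log\log(1/r)$. \qed

\section{Application: strong coupling and equations driven by martingale
measures}\label{sec:appl}

Let $(\Omega,\mathcal F,\mathcal F_t,\PP)$ satisfy the usual conditions and
carry a cylindrical $\mathcal F_t$-Brownian motion $W$ on $\ell^2$. We call
{\it admissible} a predictable $\cM$-valued process $q$ such that
$\EE\int_0^Sq_t(\RR^d)dt<\infty$ for all $S$. For such $q$ and a Borel set
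$\Gamma$, we define
\begin{equation}\label{eq:M}
M^q_t(\Gamma)=\int_0^t\langle J_{q_s}\1_\Gamma,dW_s\rangle .
\end{equation}
The integrand is predictable by \eqref{eq:J}, with no need for a measurable
selection. We write $\phi\cdot M_t=\int_0^t\int\phi_s(a)M(ds,da)$.

The function $\cD_\alpha$ is weakly continuous, hence Borel. Indeed, it
satisfies the triangle inequality, as one sees by identifying the copies of
$L^2(\nu)$ in a coupling of $(\mu,\nu)$ and a coupling of $(\nu,\nu')$. And
if $\mu^n\to\mu$ weakly, then $\sum_{Q\in\cQ_k}|\mu^n_Q-\mu_Q|\to0$ for each
$k$, so that $\cD_\alpha(\mu^n,\mu)\to0$ by Theorem \ref{theo:upper}.

Let $\varpi(u)=u\log(2+1/u)$, with $\varpi(0)=0$. This function is concave
and increasing, and $\int_{0+}du/\varpi(u)=\infty$.

\begin{theo}\label{theo:coupling}
For every admissible $q$, $M^q$ is a continuous orthogonal martingale measure
with covariance measure $q_t(da)dt$. Moreover:
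\begin{itemize}
\item[a)] For $0<\alpha<1$, all admissible $q,\hat q$, all $S>0$ and all
bounded predictable $\phi$ that are $\alpha$-H\"older in the space variable,
$$\EE\sup_{t\leq S}\big(\phi\cdot M^q_t-\phi\cdot M^{\hat q}_t\big)^2\leq
C_{d,\alpha}\,\EE\int_0^S\|\phi_t\|_\alpha^2\,
\cD_\alpha(q_t,\hat q_t)^2\,dt .$$
If $q_t,\hat q_t$ are probability measures, this also holds for $\alpha=1$
with $\cD_1^2$ replaced by $\varpi(\cD_1^2)$, and hence by
$\varpi(W_2^2(q_t,\hat q_t))$.
\item[b)] Let $N,\hat N$ be any two orthogonal martingale measures on a
common filtered space, with admissible covariance measures $q_t(da)dt$ and
$\hat q_t(da)dt$. Then, for $0<\alpha\leq1$,
$$\sup_\phi\EE\big(\phi\cdot N_S-\phi\cdot\hat N_S\big)^2\geq
\EE\int_0^S\cD_\alpha(q_t,\hat q_t)^2\,dt ,$$
the supremum being over predictable $\phi$ with $\|\phi_t\|_\alpha\leq1$.
\end{itemize}
\end{theo}

\begin{proof}
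Since $J_{q_s}$ is a linear isometry, $M^q_t$ is countably additive in
$L^2(\PP)$ and
$\langle M^q(\Gamma),M^q(\Gamma')\rangle_t
=\int_0^tq_s(\Gamma\cap\Gamma')ds$. Approximating by simple functions, we get
$\phi\cdot M^q_t=\int_0^t\langle J_{q_s}\phi_s,dW_s\rangle$. Part a) then
follows from Doob's inequality and Theorem \ref{theo:main}.

For b), let $(f_i)$ be dense in $\{\|f\|_\alpha\leq1\}$ for locally uniform
convergence. By the Kunita--Watanabe inequality, all the predictable brackets
of the martingales $N(f_i)$, $\hat N(f_i)$ are absolutely continuous. For
almost every $(t,\omega)$, their densities form a nonnegative definite
matrix, that is, the Gram matrix of some vectors $v_i,\hat v_i$. The maps
$f_i\mapsto v_i$ and $f_i\mapsto\hat v_i$ extend to representations of $q_t$
and $\hat q_t$. Hence
$\sup_i\|v_i-\hat v_i\|\geq\cD_\alpha(q_t,\hat q_t)$. Take for $\phi_t$ the
first of $f_1,\dots,f_n$ that maximizes the predictable quantity
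$\|v_i-\hat v_i\|$, and let $n\to\infty$.
\end{proof}

Since all the $M^q$ are functionals of the same $W$, one can look for strong
solutions of equations in which $q$ is unknown. Let $(W,\tilde W)$ be a
cylindrical $\mathcal F_t$-Brownian motion on $\ell^2\oplus\ell^2$, and
define $\tilde M^q$ from $\tilde W$ as in \eqref{eq:M}. We consider in
$\RR^d$ the equation
\begin{equation}\label{eq:MKV}
\begin{split}
X_t=X_0+\int_0^tb(X_s,\mu_s)\,ds
&+\int_0^t\!\!\int\sigma(X_s,\mu_s,a)\,M^{q(\mu)}(ds,da)\\
&+\int_0^t\!\!\int\tilde\sigma(X_s,\mu_s,a)\,\tilde M^{q(\mu)}(ds,da),
\end{split}
\end{equation}
where $\mu_t$ is the conditional law of $X_t$ given $W$, and $q$ maps the
probability measures with finite second moment into $\cM$. Equations of this
type arise as limits of particle systems with simultaneous jumps \cite{ELL}.
We assume that, for some $0<\alpha\leq1$ and $L<\infty$:
\begin{itemize}
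\item[i)] $b,\sigma,\tilde\sigma$ are bounded and Lipschitz in $(x,\mu)$ for
the distance $|x-y|+W_2(\mu,\nu)$, uniformly in $a$, and
$\sigma,\tilde\sigma$ are $\alpha$-H\"older in $a$, uniformly in $(x,\mu)$;
\item[ii)] $q(\mu)(\RR^d)\leq L$ and
$\cD_\alpha(q(\mu),q(\nu))\leq L\,W_2(\mu,\nu)$.
\end{itemize}
Condition ii) only asks for couplings of two measures at a time. It holds
with $\alpha=1$ in the main case $q(\mu)=\mu$.

\begin{theo}\label{theo:MKV}
Under these assumptions, for every square integrable
$\mathcal F_0$-measurable $X_0$, equation \eqref{eq:MKV} has a unique
continuous adapted solution. This solution is adapted to the completed
filtration of $(X_0,W,\tilde W)$.
\end{theo}

\begin{proof}
Fix $S>0$ and consider continuous adapted processes $X$ with
$\EE\sup_{t\leq S}|X_t|^2<\infty$. Any solution is of this kind, the
coefficients being bounded. The associated conditional laws $\mu_t$ have a
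continuous version. This version is adapted to the filtration of $W$, because
the increments of $W$ after time $t$ are independent of $\mathcal F_t$. Thus
$q(\mu)$ is admissible, and the right hand side $\Phi(X)$ of \eqref{eq:MKV}
is well defined.

By Theorem \ref{theo:main}, each component of $\sigma$ satisfies
$$\big\|J_{q(\mu)}\sigma(x,\mu,\cdot)-J_{q(\nu)}\sigma(y,\nu,\cdot)\big\|^2
\leq C|x-y|^2+C\varpi\big(W_2^2(\mu,\nu)\big),$$
and similarly for $\tilde\sigma$. If $Y$ is a second process, with
conditional laws $\nu_t$, then
$W_2^2(\mu_t,\nu_t)\leq\EE(|X_t-Y_t|^2\mid W)$. The inequalities of Doob and
Jensen then give, for $t\leq S$,
$$\EE\sup_{s\leq t}|\Phi(X)_s-\Phi(Y)_s|^2\leq
C\int_0^t\varpi\big(\EE|X_s-Y_s|^2\big)\,ds .$$
Uniqueness follows from Osgood's lemma. For existence, let $X^0\equiv X_0$
and $X^{n+1}=\Phi(X^n)$. The quantities
$\EE\sup_{s\leq t}|X^n_s-X^{n'}_s|^2$ are uniformly bounded. By Fatou's
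lemma, their upper limit $u(t)$ as $n,n'\to\infty$ satisfies
$u(t)\leq C\int_0^t\varpi(u(s))ds$, so $u=0$. The limit of $X^n$ is a
solution, and it is adapted to $(X_0,W,\tilde W)$ since each $X^n$ is.
\end{proof}

\begin{rem}\label{rem:final}
\begin{itemize}
\item[i)] Suppose that, as in \cite{FGM2}, one starts from an orthogonal
martingale measure $M$ with covariance measure $q_t(da)dt$, here assumed
continuous. If $q_t$ has infinite support almost everywhere, for instance if
it has a density, no enlargement of the space is needed in Theorem
\ref{theo:coupling}. Indeed, the Gram--Schmidt procedure gives a predictable
orthonormal sequence in $L^2(q_t)$, whose integrals against $M$ are
independent Brownian motions. If an independent cylindrical Brownian motion
$W'$ is available, one can even have $M^q=M$, for any $q$, by setting
$$W_t(\xi)=(J_q^*\xi)\cdot M_t
+\int_0^t\langle\xi-J_{q_s}J_{q_s}^*\xi,dW'_s\rangle .$$

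\item[ii)] Transport maps are not optimal for a given pair. Let $d\geq2$, let
$\rho_\theta$ be the uniform law on the ball of radius $1/4$ centered at
$(\cos\theta,\sin\theta,0,\dots,0)$, and
$\mu_\theta=\frac12(\rho_\theta+\rho_{\theta+\pi})$. Any transference plan
between $\mu_0$ and $(\frac12+\eps)\rho_0+(\frac12-\eps)\rho_\pi$ has error
at least $c\sqrt\eps$, whereas $\cD_1\leq C\eps$.

Nor can they be used simultaneously (compare \cite{LA}). Let $T_j$ be maps on
one probability space with laws $\mu_{j\pi/n}$, $0\leq j\leq n$, and
$T_n=T_0$. After a half turn the two balls are exchanged, so for large $n$,
almost surely $|T_{j+1}-T_j|\geq1$ for some $j$. Thus some consecutive pair
has error at least $c/\sqrt n$, although its $W_2$ distance is at most
$\pi/n$.

\item[iii)] The coupling of \cite{FGM1} was designed for a law $\mu$ and its
empirical measure $\mu^n$. If $\mu$ has bounded support, the mean of
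$\sum_{Q\in\cQ_k}\la_Qh_Q^2$ for this pair is at most $C\min(1,2^{kd}/n)$.
Theorem \ref{theo:upper} and Minkowski's inequality then give
$\EE\,e_1(J_{\mu^n},J_\mu)^2\leq Cn^{-2/d}$ for $d\geq3$. In dimension $3$
this is $n^{-2/3}$, while $\EE\,W_2^2(\mu^n,\mu)\geq cn^{-1/2}$ for the law
$\mu_0$ in ii).

\item[iv)] Unlike the construction of \cite{FGM2}, ours produces continuous
martingale measures only. Theorem \ref{theo:lower} leaves a factor
$\log\log(1/r)$ undecided, and does not cover $d=1$. We also do not know
whether the logarithm can be removed when $\cD_1$ is replaced by the larger
distance $W_2$.
\end{itemize}
\end{rem}

\end{document}
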